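# Tight Bounds on the Number of Single-Bin Calls in Black-Box Assignment Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Katzir and Raz turn any $\alpha$-approximation for a single bin into a $(1+\alpha)$-approximation for the Generalized Assignment Problem, using one call for each of the $M$ bins. Their translation works for arbitrary down-closed bin constraints. We determine what further calls buy a translation that works in this generality, sees the constraints only through the subroutine, and always outputs a feasible assignment.

For every fixed $\alpha>1$, a randomized translation needs $(\frac12+o(1))M\ln\frac1\epsilon$ expected calls to obtain a $1-e^{-1/\alpha}-\epsilon$ fraction of the optimum, and this many suffice. This is half the number used by the recent Poisson-process algorithm. The lower bound lets the subroutine's answers depend on earlier calls.

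For every $\alpha\ge1$ and integer $k\ge1$, the best fraction that a deterministic translation can guarantee with $kM$ calls, made in any adaptive order, is exactly $1-(1+\frac1{\alpha k})^{-k}$. In particular, the ratio $1+\alpha$ is optimal for $M$ deterministic calls.

Both lower bounds concern large $M$, and neither applies to algorithms that read knapsack sizes.

**Keywords:** Generalized Assignment Problem, separable assignment, oracle complexity, approximation algorithms.

## 1 Introduction

Our subject is the Separable Assignment Problem (SAP) of [7]:

**Instance:** There are $N$ items and $M$ bins. Placing item $i$ in bin $j$ earns $p(i,j)\ge0$. Bin $j$ has a nonempty family $\mathcal F_j$ of feasible item sets, which is closed under taking subsets.

**Objective:** Choose disjoint sets $S_j\in\mathcal F_j$ of maximum total profit.

The Generalized Assignment Problem (GAP) is the case in which every $\mathcal F_j$ is a knapsack constraint.

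Suppose that a subroutine $A$ solves the single-bin problem within a factor $\alpha$, and write $\beta=1/\alpha$. Cohen, Katzir and Raz [4] obtain a $1/(1+\alpha)$ fraction of the optimum with $M$ calls to $A$. With polynomially many calls, the fraction is $\beta(1-1/e)$ in [7] and $1-e^{-\beta}-\epsilon$ in [2]. Ganz Rozenman, Kulik, Schwartz and Singh [8] recently reached the latter fraction by a random process that calls $A$ for each of about $M\ln\frac1\epsilon$ replacements. For GAP with explicit sizes one can exceed $1-1/e$ [6].

The calls to $A$ are the only part of these algorithms that deals with a hard problem. We therefore ask how many of them are needed.

A *translation* receives $\alpha$ and the profit matrix, and learns about the families only through calls. A *call* is a pair $(j,w)$ with $w\in\mathbb R_{\ge0}^N$. A *valid answer* is a set $S\in\mathcal F_j$ with $w(S)\ge\beta\max_{S'\in\mathcal F_j}w(S')$. The instance is fixed in advance. Nothing is promised about $A$ beyond validity, so an answer may depend on all the calls made so far. The output must be feasible in every run.

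A translation has *guarantee* $\rho$ if its expected profit is always at least $\rho\cdot\mathrm{OPT}$. It has *rate* $k$ if its expected number of calls is always at most $kM$. Here "always" means for every instance and every valid way of answering. We place no limit on time, memory or the order of the calls.

**Theorem 1.1 (Randomized translations).**

*(a) For $\alpha\ge1$ and $0<\epsilon<1$ there is a translation of rate $\frac12\ln\frac1\epsilon+2$ with guarantee $1-e^{-\beta}-\epsilon$.*

*(b) For $\alpha>1$ there is $c_\alpha>0$ such that no translation of rate $k\ge1$ has a guarantee above $1-e^{-\beta}-c_\alpha k^{-4}e^{-2k}$.*

**Theorem 1.2 (Deterministic translations).** *For $\alpha\ge1$ and integer $k\ge1$, the best guarantee of a deterministic translation of rate $k$ is $1-(1+\beta/k)^{-k}$. This remains true if the answer of $A$ must be a fixed function of $(j,w)$.*

Thus, for fixed $\alpha>1$, the rate needed to come within $\epsilon$ of $1-e^{-\beta}$ is

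$$\tfrac12\ln\tfrac1\epsilon\pm O(\ln\ln\tfrac1\epsilon)\ \text{ with randomization,}\qquad (1+o(1))\frac{\beta^2e^{-\beta}}{2\epsilon}\ \text{ without it.}$$

In particular, removing the randomness from [8] within this model requires an exponentially larger rate.

The lower bounds are our main contribution. The randomized algorithm is a discrete version of the process of [8], started from a damped run of the algorithm of [4]. This start makes the initial loss quadratic instead of linear, which halves the rate. The deterministic algorithm is a sweep-by-sweep form of continuous greedy [2], in the manner of [1].

The closest lower bound that we know of is for streams. The fraction $1-(k/(k+1))^k$ is achieved in [10] by a $k$-pass algorithm for submodular maximization under a cardinality constraint. For that problem, [11] shows that $\Omega(1/\epsilon)$ passes are needed to come within $\epsilon$ of $1-1/e$. That bound assumes a fixed order and limited memory, and our model has neither restriction.

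Our constructions borrow three ideas: independent partitions that force overlaps [5], removing resources in stages [9], and nesting one level of a construction for each pass [3].

Section 2 gives the algorithms, and Sections 3 and 4 give the lower bounds. Section 5 deals with running time, and Section 6 lists what remains open.

## 2 The new algorithms

Both algorithms keep a list $\mathcal L$ of pairs $(j,S)$ with $S\in\mathcal F_j$. Let $n_i(x)$ count the pairs with $i\in S$ and $p(i,j)>x$. For $0<\tau\le1$, with $0^0=1$, define a potential and residual profits by

$$\Phi_\tau(\mathcal L)=\sum_i\int_0^\infty\big(1-(1-\tau)^{n_i(x)}\big)\,dx,\qquad w^j_i=\int_0^{p(i,j)}(1-\tau)^{n_i(x)}\,dx .$$

If $\mathcal L$ has one pair per bin, we obtain a feasible assignment by giving each item to the most profitable bin whose set contains it. Its profit is $\Phi_1(\mathcal L)$. For such a list, therefore, $\Phi_\tau\le\Phi_1\le\mathrm{OPT}$.

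Procedure *Visit*$(j,\tau)$ makes the call $(j,w^j)$ and appends the pair formed by $j$ and the answer to $\mathcal L$. Procedure *Sweep*$(\tau)$ visits every bin once. On an empty list, Sweep$(1)$ is the algorithm of [4], with negative residual profits replaced by zero.

In this section $O_1,\dots,O_M$ is an optimal assignment.

**Lemma 2.1.** *Visit$(j,\tau)$ raises $\Phi_\tau$ by at least $\beta\tau\,w^j(O_j)$. For every list,*

$$\sum_jw^j(O_j)\ge\mathrm{OPT}-\Phi_\tau(\mathcal L).\tag{1}$$

*If Sweep$(\tau)$ changes $\Phi_\tau$ from $\Phi$ to $\Phi'$, then $\mathrm{OPT}-\Phi'\le(\mathrm{OPT}-\Phi)/(1+\beta\tau)$.*

*Proof:* Appending $(j,S)$ raises $\Phi_\tau$ by exactly $\tau w^j(S)$, which gives the first statement. The difference $p(i,j)-w^j_i$ is at most item $i$'s term in $\Phi_\tau$. Since the $O_j$ are disjoint, Eq. 1 follows.

Residual profits only decrease as the list grows. Applying Eq. 1 to the list at the end of the sweep gives $\Phi'-\Phi\ge\beta\tau(\mathrm{OPT}-\Phi')$. ■

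**Algorithm 1 (Randomized).** *If necessary, add empty bins until the number of bins $M'$ is at least $1+2/\epsilon$. A visit to an empty bin appends the empty set without a call. Let $R=\lceil\frac{M'}2\ln\frac1\epsilon\rceil$ and $\tau_r=(1-1/M')^{R-r}$.*

1. *Run Sweep$(\tau_0)$ on the empty list.*
2. *For $r=1,\dots,R$: draw one of the $M'$ bins uniformly, say $j$, delete its pair, and run Visit$(j,\tau_r)$.*
3. *Return the assignment defined by the list.*

**Claim 2.1.** *Algorithm 1 satisfies Theorem 1.1(a).*

*Proof:* The expected number of calls is $M+RM/M'\le(\frac12\ln\frac1\epsilon+2)M$.

Condition on the history before step $r$, and let $\mathcal L$ be the current list. Put $\tau=\tau_r$ and $\tau^-=\tau_{r-1}=\tau-\tau/M'$. The deletion lowers a count $n=n_i(x)\ge1$ by one with probability $n/M'$. The expected value of $(1-\tau)^{n_i(x)}$ after the deletion is thus

$$(1-\tau)^n+n\frac{\tau}{M'}(1-\tau)^{n-1}\le(1-\tau^-)^n .$$

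Hence the expected value of $\Phi_\tau$ after the deletion is at least $\Phi_{\tau^-}(\mathcal L)$.

The deletion does not lower any residual profit. By Lemma 2.1, the visit then adds at least $\beta(\tau-\tau^-)(\mathrm{OPT}-\Phi_\tau(\mathcal L))$ in expectation. Since $\Phi_\tau$ is concave in $\tau$ and vanishes at zero,

$$\Phi_\tau(\mathcal L)\le\frac{M'}{M'-1}\Phi_{\tau^-}(\mathcal L)\le\Phi_{\tau^-}(\mathcal L)+\frac\epsilon2\mathrm{OPT}.$$

Let $V=(1-\epsilon/2)\mathrm{OPT}$, and let $\varphi_r$ be the expected value of $\Phi_{\tau_r}$ after step $r$. We have shown that

$$V-\varphi_r\le\big(1-\beta(\tau_r-\tau_{r-1})\big)(V-\varphi_{r-1}).$$

Lemma 2.1 gives $V-\varphi_0\le V/(1+\beta\tau_0)$. We also have $\tau_0^2\le\epsilon$, and $e^x\le(1+x)(1+x^2/2)$ on $[0,1]$. Therefore

$$V-\varphi_R\le V\,\frac{e^{-\beta(1-\tau_0)}}{1+\beta\tau_0}\le Ve^{-\beta}(1+\epsilon/2).$$

As $\tau_R=1$, the expected profit is $\varphi_R\ge(1-e^{-\beta}-\epsilon)\mathrm{OPT}$. ■

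**Algorithm 2 (Deterministic).** *Run Sweep$(1/k)$ $k$ times, starting from the empty list. Keep one of the $k$ pairs of each bin, chosen by applying the method of conditional expectations to independent uniform choices. Return the assignment defined by these pairs.*

**Claim 2.2.** *Algorithm 2 has rate $k$ and guarantee $1-(1+\beta/k)^{-k}$.*

*Proof:* By Lemma 2.1, the sweeps end with $\Phi_{1/k}\ge(1-(1+\beta/k)^{-k})\mathrm{OPT}$. Let $n_{ij}(x)$ be bin $j$'s share of $n_i(x)$. Under uniform choices, item $i$ earns more than $x$ with probability

$$1-\prod_j\Big(1-\frac{n_{ij}(x)}k\Big)\ge1-\Big(1-\frac1k\Big)^{n_i(x)} .$$

So the expected profit is at least $\Phi_{1/k}$. The same product formula computes the conditional expectations, with no further calls. ■

## 3 A lower bound for randomized translations

Both lower bounds use the following observation.

**Lemma 3.1.** *In a run with valid answers, the set assigned to a bin is empty or is contained in one of the answers for that bin.*

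*Proof:* Shrink each $\mathcal F_j$ to the empty set and the subsets of the answers for $j$. The answers remain valid, so the same run can occur on the smaller instance. Its output must be feasible there. ■

To prove Theorem 1.1(b), we give every item a hidden owner. From time to time, the subroutine leaks a weak hint about whether an item's owner was called recently, and it biases later answers accordingly.

The bias makes the final coverage uneven, unless the bins that have already received their final sets are spread evenly between the recently called bins and the others. Under that condition, their number can grow only by a factor of about $e$ in $M$ calls. It starts at zero, so an imbalance of roughly $e^{-k}$ must occur. The loss is roughly the square of this imbalance.

**The instance.** Fix $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)<\alpha$. Let $K=\lceil k\rceil+2$ and $\Lambda=K^2$. Let $M$ be a multiple of $K$ and $J=\lceil M/(1-\eta)\rceil$, with $M$ large enough that $\beta J(1+\eta)\le M$. Put $h=\lceil N^{2/3}\rceil$. Asymptotic notation refers to $N\to\infty$ with everything else fixed.

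All profits are 1. Each item $i$ draws the following uniformly and independently:

- an owner $o(i)\in[M]$, a layer $\lambda(i)\in[\Lambda]$, and a number $\xi(i)\in[0,1]$;
- for every bin $j$, labels $a_j(i)\in[J]$ and $y_j(i)\in\mathbb Z_M$.

Let $O_j=\{i:o(i)=j\}$ and $P_j(a)=\{i:a_j(i)=a\}$. The family $\mathcal F_j$ consists of the subsets of $O_j$ and the subsets of all sets $P_j(a)\cup H$ with $|H|\le h$. Clearly $\mathrm{OPT}=N$.

**The answers.** Divide the first $KM$ calls into $\Lambda$ epochs of $M/K$ calls each. All later calls form epoch $\Lambda+1$.

When epoch $l\le\Lambda$ ends, let $G_l$ be the set of bins called in it, padded by a fixed rule to size $M/K$. Put $g_l(j)=\mathbf 1[j\in G_l]-1/K$, so that $\sum_jg_l(j)=0$. Every item of layer $l$ then receives the sign

$$\sigma(i)=\begin{cases}+1&\text{if }\xi(i)\le(1+\eta g_l(o(i)))/2,\\-1&\text{otherwise.}\end{cases}$$

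Define $q_j(i)=1/M$ while $i$ has no sign, and $q_j(i)=(1+\sigma(i)\eta g_{\lambda(i)}(j))/M$ afterwards. By the choice of $J$, the number $r_j(i)=\beta Jq_j(i)$ lies in $[\beta,1]$. For $z\in\mathbb Z_M$ let

$$Q_j(a,z)=\{i\in P_j(a):\ (y_j(i)-z)\bmod M<r_j(i)M\}.$$

The *planned answer* to $(j,w)$ is the heaviest set of the form $Q_j(a,z)\cup H$ with $|H|\le h$, with ties broken by a fixed rule. The subroutine gives planned answers as long as they are valid. From the first invalid one onward, it answers optimally instead.

**Lemma 3.2.** *If the expected number of calls is at most $KM$, then with probability $1-o(1)$ all the answers are the planned ones.*

*Proof:* Consider the run in which planned answers are always given. Let the *view* at a call consist of the translation's coins, all layers and labels, and the signs given so far. The view determines the call $(j,w)$.

The set $G_l$ is determined before any information about the owners in layer $l$ is used, and each item receives only one sign. By Bayes' rule, the owners are independent given the view, and $o(i)=j$ with probability $q_j(i)$.

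For uniform $z$, an item of $P_j(a)$ lies in $Q_j(a,z)$ with probability at least $r_j(i)\ge\beta$. The planned answer therefore weighs at least $\beta\,w(P_j(a)\cup H)$ for every $a$ and every $H$ with $|H|\le h$. Only the comparison with $O_j$ can fail.

Assume $w\ne0$, and now let $H$ be the $h$ heaviest items. Put

$$m=\sum_{i\notin H}w_iq_j(i)=\mathbb E\,[\,w(O_j\setminus H)\mid\text{view}\,].$$

Averaging over $a$ and $z$ shows that the planned answer weighs at least $w(H)+\beta m$. If it is invalid, then

$$w(O_j\setminus H)>m+(\alpha-1)w(H).$$

The left side has conditional variance at most $N(w(H)/h)^2$. By Chebyshev's inequality, this event has probability at most $(\alpha-1)^{-2}N^{-1/3}$.

So with probability $1-o(1)$ the first $N^{1/6}$ planned answers are valid. By Markov's inequality, the actual run makes more calls than that with probability $o(1)$. ■

A *pattern* consists of sets $G_1,\dots,G_\Lambda$ of size $M/K$ and, for each bin $j$, an epoch $t_j\in[\Lambda+1]$ and a pair $(a,z)$. It defines one set $Q_j=Q_j(a,z)$ per bin, computed from the signs of the layers below $t_j$. Put

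$$U_l=\{j:t_j\le l\},\qquad d_l=\frac1M\sum_{j\in U_l}g_l(j).$$

**Lemma 3.3.** *With probability $1-o(1)$, every pattern satisfies*

$$\frac1N\Big|\bigcup_jQ_j\Big|\le1-e^{-\beta}-\frac{e^{-\beta}\beta^2\eta^2}{2\Lambda}\sum_{l=1}^\Lambda d_l^2+\frac2M+o(1).$$

*Proof:* Fix a pattern and an item, and condition on the item's layer $l$ and sign $\sigma$. The item belongs to the sets $Q_j$ independently, with probabilities $\pi_j\le\min\{1/M,\ \beta q_j+1/M^2\}$. Here $q_j=1/M$ for $j\in U_l$, and $q_j=(1+\sigma\eta g_l(j))/M$ otherwise.

Since $g_l$ sums to zero, $\sum_jq_j=1-\sigma\eta d_l$. The item is uncovered with probability

$$\prod_j(1-\pi_j)\ge e^{-\sum_j\pi_j}-\sum_j\pi_j^2\ge e^{-\beta(1-\sigma\eta d_l)}-\frac2M .$$

Given the layer, the sign is uniform, again because $g_l$ sums to zero. Average over $\sigma$ and $l$, and use $\cosh x\ge1+x^2/2$. This gives the bound in expectation.

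For a fixed pattern the items are independent, and the number of patterns does not depend on $N$. The law of large numbers completes the proof. ■

**Lemma 3.4.** *If $t_j\le\Lambda$ and $j\in G_{t_j}$ for every $j$, then $\sum_ld_l^2\ge e^{-2K-4}/K$.*

*Proof:* Let $u_l=|U_l|/M$ and $\gamma=1-1/K$, so that $u_0=0$ and $u_\Lambda=1$. Since $U_l\setminus U_{l-1}\subseteq G_l$,

$$d_l\ge(u_l-u_{l-1})-u_l/K=\gamma u_l-u_{l-1}.$$

Multiply by $\gamma^{l-1}$, sum over $l$, and apply the Cauchy–Schwarz inequality:

$$\gamma^\Lambda\le\sum_l\gamma^{l-1}d_l\le\Big(K\sum_ld_l^2\Big)^{1/2}.$$

Finally, $\gamma^\Lambda\ge e^{-K^2/(K-1)}\ge e^{-K-2}$. ■

*Proof of Theorem 1.1(b):* Let the translation call every bin once more before it stops. It now makes at most $(K-1)M$ calls in expectation. With probability at least $1/K$, it therefore makes at most $KM$ calls.

Suppose that the events of Lemmas 3.2 and 3.3 hold. By Lemma 3.1, the output for each bin lies in a planned answer for that bin. These answers define a pattern, in which the sets $G_l$ of unfinished epochs are also completed by padding. The profit is at most $|\bigcup_jQ_j|+Mh$, and $Mh=o(N)$.

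If there were at most $KM$ calls, the pattern meets the condition of Lemma 3.4. Hence

$$\frac{\mathbb E[\text{profit}]}{N}\le1-e^{-\beta}-\frac{e^{-\beta}\beta^2\eta^2e^{-2K-4}}{2K^4}+\frac2M+o(1).$$

This bound also holds for some fixed outcome of the items' draws. Let $N\to\infty$ and then $M\to\infty$, and use $K\le k+3\le4k$. ■

## 4 A lower bound for deterministic translations

Against a deterministic translation, the instance may be completed after the run. The adversary can then decide that an item belongs to whichever bins are called *next*. We use this to prove that Claim 2.2 is tight.

We may assume that no call is repeated, since answers can be stored. The answers constructed below then extend to a fixed function of $(j,w)$, by answering all other calls optimally. The same holds on the smaller instance in Lemma 3.1.

**The tree.** Fix $0<\delta<1/2$ and integers $D,T\ge2$, and let $M=T^D$. All profits are 1. Take a complete ordered $T$-ary tree of depth $D$, and let $M_v$ be the number of leaves in the subtree of $v$. As before, $N\to\infty$ and $h=\lceil N^{2/3}\rceil$.

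The items walk down the tree independently, starting at the root. An item that *enters* a node $v$ with children $v_1,\dots,v_T$ draws two independent numbers: $B$, uniform in $[T]$, and $L\in\{1,2,\dots\}$, geometric with parameter $\delta$. It is *live* at those of $v_B,\dots,v_{B+L-1}$ that exist. It enters $v_{B+L-1}$ if that child exists, and is lost otherwise.

Given that an item enters $v$, every child $u$ of $v$ satisfies

$$\Pr[\text{live at }u]\le\frac1{\delta T},\qquad\Pr[\text{enters }u]\le\frac1T,\qquad\Pr[\text{lost at }v]\le\frac1{\delta T}.\tag{2}$$

Let $O_z$ be the set of items that enter leaf $z$. For every non-root node $u$ and every $t\le kM$, form $Q(u,t)$ by keeping each item live at $u$ independently with probability $\beta\delta/M_u$.

**The answers.** Initially all bins are placed in the root, and only the root is *open*. Let call $t$ be $(j,w)$, and let $v$ be the deepest open node in which $j$ has been placed. If $v$ is not a leaf, proceed as follows.

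1. Let $u$ be the first child of $v$ that is not open. Place $j$ in $u$, unless it is already there.
2. Let $H_t$ be the $h_t=6^{kM+1-t}h$ heaviest items. Create the *candidate* $C_t=H_t\cup Q(u,t)$ for bin $j$.
3. Answer with the heaviest candidate created for $j$ so far.
4. If $u$ now holds $M_u$ bins, declare it open.

If $v$ is a leaf, answer with the heaviest set among $O_v$ and the existing candidates of $j$.

After the run, complete the placement arbitrarily, so that each bin $j$ has its own leaf $z(j)$. Let $\mathcal F_j$ consist of the subsets of $O_{z(j)}$ and of the candidates of $j$.

**Lemma 4.1.** *With probability $1-o(1)$, all the answers are valid.*

*Proof:* An answer at an open leaf is optimal, because that bin receives no further candidates. Consider any other call $t$, with its node $u$.

Condition on the sets of items entering the open nodes, their values $B$ at those nodes, and the sets $Q$ used in earlier calls. This determines $w$ and the set $X$ of items live at $u$. By memorylessness, the items of $X$ enter $u$ independently with probability $\delta$, and their walks below $u$ are unexposed.

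Let $u'$ be a node and $z$ a leaf in the subtree of $u$, and let $s\ge t$. By Eq. 2, an item $i\in X$ satisfies

$$\Pr[i\in Q(u',s)]\le\frac{\beta\delta}{M_u},\qquad\Pr[i\in O_z]\le\frac{\delta}{M_u}.$$

The first bound is an equality for $u'=u$. Items outside $X$ lie in none of these sets.

Let $\theta$ be the smallest weight in $H_t$, and put

$$\hat w_i=\min\{w_i,\theta\},\qquad\kappa=\sum_i(w_i-\hat w_i),\qquad\mu=\frac{\beta\delta}{M_u}\hat w(X).$$

Each of the sums $\hat w(Q(u,t)\setminus H_t)$, $\hat w(Q(u',s))$ and $\hat w(O_z)$ has variance at most $N\theta^2$. Their number does not depend on $N$. So with probability $1-o(1)$, all of them are within $\theta h$ of their means.

The first of these means is at least $\mu-\theta h_t/2$. Since $h_t=6h_{t+1}$ and $h_{t+1}\ge h$,

$$w(C_t)=\kappa+\theta h_t+\hat w(Q(u,t)\setminus H_t)\ge\kappa+\mu+\theta(h_t/2-h)\ge\kappa+\mu+\theta(h_{t+1}+h).$$

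Every later candidate of $j$ has the form $H_s\cup Q(u',s)$ with $s>t$, so it weighs at most $\kappa+\theta h_{t+1}+\mu+\theta h$. Likewise, $\beta w(O_{z(j)})\le\kappa+\mu+\theta h$.

The answer is at least as heavy as $C_t$ and as every earlier candidate of $j$, so it is valid. A union bound over the at most $kM$ calls finishes the proof. ■

Call a non-root node *used* if a bin was placed in it during the run. The used children of a node form a prefix of its children, and an unused node has no used descendants.

Each call makes at most one placement, so the open non-root nodes satisfy $\sum M_u\le kM$. Each open node has at most one used child that is not open. Therefore

$$\sum_{u\text{ used}}M_u\le k'M,\qquad k'=k+\frac{k+1}T.\tag{3}$$

**Lemma 4.2.** *Fix, independently of the items, a set of used nodes with the two structural properties above and satisfying Eq. 3. Fix also at most $M$ sets $Q(u,t)$ with used nodes $u$ and distinct indices $t$, at most $M_u$ of them for each $u$. Let $\beta'=\beta/(1-2\delta)$. Then an item misses all these sets with probability at least $(1+\beta'/k')^{-k'}$.*

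*Proof:* Let $n(u)$ be the number of chosen sets with node $u$, and let $a(u)=n(u)/M_u\le1$. Put $b=\beta\delta/(1-\delta)$. We have $1-x\ge e^{-x/(1-\delta)}$ for $0\le x\le\delta$. Given its walk, the item therefore misses all the sets with probability at least $\exp(-b\sum a(u))$, where the sum is over the nodes at which it is live.

Let $Z(v)$ be the expectation of this expression given that the item enters $v$, with the sum restricted to proper descendants of $v$. Summing over proper descendants $u$ of $v$, define

$$m(v)=\frac1{M_v}\sum_un(u),\qquad c(v)=\frac1{M_v}\sum_{u\text{ used}}M_u .$$

Let $\psi(m,c)=c\ln(1+\beta'm/c)$, with $\psi(m,0)=0$. This function is nonnegative, concave and positively homogeneous. It is therefore superadditive and nondecreasing. We prove by induction from the leaves that

$$Z(v)\ge e^{-\psi(m(v),c(v))}.\tag{4}$$

If $v$ has no used child, both sides equal 1. Otherwise let $v_1,\dots,v_s$ be the used children. Put $a_r=a(v_r)$ and $\psi_r=\psi(m(v_r),c(v_r))$ for $r\le s$, and set both to zero for $r>s$. Let $\bar a$ and $\bar\psi$ be their averages over $r\le s$. By induction,

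$$Z(v)\ge\mathbb E\exp\big(-b(a_B+\dots+a_{B+L-1})-\psi_{B+L-1}\big).$$

If $B>s$, the exponent is zero. Given $B\le s$ and $L$, its mean is at least $-bL\bar a-\bar\psi$. Moreover,

$$\mathbb E\,e^{-b\bar aL}=\frac1{1+(e^{b\bar a}-1)/\delta}\ge\frac1{1+\beta'\bar a}=e^{-\psi(\bar a,1)},$$

where we used $e^x-1\le x/(1-x)$ for $x=b\bar a\le\delta/(1-\delta)$. Two applications of Jensen's inequality now give

$$Z(v)\ge1-\frac sT+\frac sTe^{-\psi(\bar a,1)-\bar\psi}\ge\exp\Big(-\frac sT\big(\psi(\bar a,1)+\bar\psi\big)\Big).$$

We have $m(v)=\frac1T\sum_{r\le s}(a_r+m(v_r))$ and $c(v)=\frac1T\sum_{r\le s}(1+c(v_r))$. Homogeneity and superadditivity yield Eq. 4.

At the root, $m\le1$ and $c\le k'$, which proves the lemma. ■

*Proof of Theorem 1.2:* Claim 2.2 gives the algorithm, so it remains to bound the profit of an arbitrary deterministic translation of rate $k$.

The number of choices in Lemma 4.2 does not depend on $N$. With probability $1-o(1)$, every choice therefore covers at most a $1-(1+\beta'/k')^{-k'}+o(1)$ fraction of the items. By Eq. 2, with probability $1-o(1)$ we also have $|O_z|\le N/M+o(N)$ for every leaf, and $\mathrm{OPT}\ge(1-\frac D{\delta T}-o(1))N$. Fix an outcome for which these statements and the conclusion of Lemma 4.1 hold.

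By Lemma 3.1, every nonempty output set lies in a candidate of its bin, or in $O_z$ for an open leaf $z$. The sets $Q(u,t)$ of the chosen candidates meet the conditions of Lemma 4.2, and the sets $H_t$ contain $o(N)$ items in total. A bin needs at least $D$ calls to reach a leaf, so at most $kM/D$ leaves are open. Hence

$$\frac{\text{profit}}{\mathrm{OPT}}\le\frac{1-(1+\beta'/k')^{-k'}+k/D+o(1)}{1-D/(\delta T)-o(1)}.$$

Let $N\to\infty$, then $T\to\infty$, and finally $D\to\infty$ and $\delta\to0$. ■

## 5 Implementation Notes

Apart from the calls, both algorithms run in time polynomial in $M$, $N$, and $k$ or $1/\epsilon$. For $\epsilon\le1/2$, Algorithm 1 can be made nearly linear in $MN$ as follows.

For each item, keep the profits of its pairs in a balanced search tree. When computing $w^j_i$, ignore the levels $x$ with $n_i(x)\ge\tau^{-1}\ln\frac1\epsilon$. This underestimates $w^j_i$ by at most $\epsilon\,p(i,j)$. Eq. 1 then holds with $(1-\epsilon)\mathrm{OPT}$ in place of $\mathrm{OPT}$, and the same proof gives the guarantee $1-e^{-\beta}-2\epsilon$.

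If $A$ takes time $f(N)$, a visit now costs $O(f(N)+N\tau^{-1}\log\frac1\epsilon+N\log M)$. The expected sum of $1/\tau$ over the visits to the original bins is at most $2M/\tau_0=O(M/\sqrt\epsilon)$. The expected running time is therefore

$$O\Big(M\log\tfrac1\epsilon\cdot\big(f(N)+N/\sqrt\epsilon+N\log M\big)\Big),$$

plus $O(\frac1\epsilon\log\frac1\epsilon)$ for the empty bins. The bound in [8] is $\tilde O(M(f(N)+N/\epsilon))$.

## 6 Conclusions and Extensions

The translation of [4] is the best deterministic one with $M$ calls, and repeating a damped version of it is optimal at every integer rate. For fixed $\alpha>1$, randomization reduces the distance from $1-e^{-1/\alpha}$ at rate $k$ from $\Theta(1/k)$ to $e^{-2k\pm O(\log k)}$, and no further.

Our randomized lower bound uses both the slack $\alpha>1$ and answers that depend on earlier calls. We do not know whether it holds for an exact subroutine, or for one whose answer is a fixed function of the call. The deterministic bound covers both cases.

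Our hard instances are not knapsack instances. It remains open how many calls are needed by a translation that works only for knapsack constraints.

## References

[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

[3] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[4] R. Cohen, L. Katzir, and D. Raz. An efficient approximation for the generalized assignment problem. *Inf. Process. Lett.*, 100(4):162–166, 2006.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[6] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. In *FOCS*, 2006.

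[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. In *SODA*, pages 611–620, 2006.

[8] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[9] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

[10] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018.

[11] Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
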